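# The Cost of Testing Linear Feasibility with Bandit Feedback, on Every Convex Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gangrade et al. (2024) asked how many noisy evaluations of $Ax$ it takes to decide whether an unknown system $Ax\ge\alpha$ has a solution in a known domain $\mathcal X\subset\mathbb R^d$. On a general domain, at signal level $\Gamma$, the answer was only known to lie between about $d/\Gamma^2$ and $d^2/\Gamma^2$. We determine it up to logarithmic factors for every convex domain, once there are at least $d$ constraints. It is $(w(\mathcal X)^2+d\log(1/\delta))/\Gamma^2$, where $w(\mathcal X)$ is the Gaussian width of $\mathcal X$ under the best experimental design. The same number of samples learns the whole program without adaptivity, so deciding feasibility is essentially as costly as solving the program to accuracy $\Gamma$. We then localise the result. We attach a search cost and a certification cost to each instance, give one test that attains them, and show that no reliable test does much better on all instances that are at least as clear-cut. The lower bound finds a large cube in a projection of the domain, and hides an $\ell_1$-estimation problem in a Kashin section of that cube.

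## 1 Introduction

Methods for constrained bandits presuppose that some action meets the constraints. Gangrade, Gopalan, Saligrama and Scott (2024) proposed to check this first. Such a check returns one bit, so one may hope that it is much cheaper than learning the constraints. One may also hope that its cost reflects the shape of the design space, and how much of that space is close to feasible.

Concretely, a tester plays actions $x_t\in\mathcal X\subset\mathbb R^d$, observes $Ax_t+\text{noise}\in\mathbb R^m$, and must find the sign of $\Gamma=\max_{x}\min_i(Ax-\alpha)^i$ with error probability at most $\delta$. Gangrade et al. gave a test that uses $\widetilde O((d^2+d\log(m/\delta))/\Gamma^2)$ samples, and a lower bound of $\Omega(d/\Gamma^2)$ on the simplex. They pointed out that the limit $\delta\to0$ conceals the cost of searching for evidence. They closed by calling for a theory of the linear problem that adapts to the instance at both small and moderate $\delta$.

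The difficulty lies in the lower bounds. A test need not output an action, so lower bounds for finding one do not apply. With one constraint on the Euclidean ball, for instance, testing is cheaper than optimising by a factor of $d$ (Maiti et al., 2026). We show that with $d$ constraints no polynomial saving of this kind survives, on any convex domain.

**Our contributions** are as follows.

- We characterise the minimax cost on every convex domain, for $m\ge d$, as $\widetilde\Theta((w(\mathcal X)^2+d\log(1/\delta))/\Gamma^2)$ (Theorem 7). The lower bound covers all adaptive tests, even those that are told all but one of the constraints.
- We give an instance-wise version of the form $\mathsf S+\mathsf C\log(1/\delta)$, where $\mathsf S$ and $\mathsf C$ depend on the nearly feasible regions of the instance. One test attains it, and it is locally minimax at every instance, up to logarithmic factors and an additive $\widetilde O(d+\log(1/\delta))$ (Theorems 5 and 8).
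- We compute the rate on standard domains. It is $d^{3-2/p}$ on $\ell_p$ balls with $p\le2$, and $d^{3/2}$ for matchings and density matrices. On some domains, testing feasibility is polynomially *harder* than unconstrained optimisation (§5).

### 1.1 Related Work

**Feasibility and minimum threshold testing.** For finitely many arms and one constraint, the cost as $\delta\to0$ is known (Kaufmann et al., 2018; Degenne and Koolen, 2019). Das et al. (2026) study the identification of safe, near-optimal policies under unknown linear constraints, also as $\delta\to0$. The search cost $\mathsf S$ is invisible in this limit.

**Gaussian widths in linear bandits.** Katz-Samuels et al. (2020) introduced width-minimising designs for best-arm identification. Maiti et al. (2026) showed that $w(\mathcal X)^2+d\log(1/\delta)$ governs $\varepsilon$-best-arm identification by *fixed designs*, and that adaptive methods can beat it polynomially. Our test combines these designs with phased elimination (Fiez et al., 2019) and a verification step (Karnin, 2016). These ingredients are standard. The new content is that the resulting cost is unavoidable for adaptive tests.

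**Value estimation.** The closest work is that of Meisami (2026) on estimating $\max_x\theta^\top x$, which is essentially the case $m=1$. It shows a cost of $\Theta(d^2/(\varepsilon^2\log d))$ on the cube and treats some further sets, but leaves the range from $d$ to $d^2$ open for general ones. The proof uses moment-matched priors (Lepski et al., 1999; Cai and Low, 2011), and needs every action to measure every coordinate only weakly. We borrow its coordinate-by-coordinate swapping of priors and its device for centring a cube. On a general domain the tester can concentrate on one coordinate, and our main statistical step is to make this useless.

**Convex geometry.** Combining an extremal position with $K$-convexity goes back to Figiel and Tomczak-Jaegermann (1979) and Pisier (see Pisier, 1989). Finding cubes in coordinate projections is also a classical theme (see Mendelson and Vershynin, 2003). We use both ideas in the position defined by an optimal design.

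## 2 Definitions and Problem Statement

*Notation.* Superscripts denote coordinates and rows, $\|x\|_M^2=x^\top Mx$, and $g$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change between uses.

**Setting.** The domain $\mathcal X$ is compact, convex and spans $\mathbb R^d$, with $d\ge2$. An instance $\mathcal I=(A,\alpha)$ consists of a latent $A\in\mathbb R^{m\times d}$ and a known $\alpha\in\mathbb R^m$. Its *slack* and *signal level* are
$$f(x)=\min_i(Ax-\alpha)^i,\qquad \Gamma=\max_{x\in\mathcal X}f(x).$$
It is feasible if $\Gamma\ge0$. Playing $x_t$ reveals $Ax_t+\zeta_t$. The upper bounds allow any conditionally centred, $1$-subGaussian noise vector $\zeta_t$. The lower bounds use independent $N(0,I_m)$ noise.

A **test** consists of an adaptive, possibly randomised, rule for choosing actions, a stopping time $\tau\ge1$, and a decision. It may depend on $(\mathcal X,m,\alpha,\delta)$. Throughout, $\delta\le1/8$.

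**Definition 1.** A test is *reliable on a class* of instances if, on each of them, it stops with the wrong decision with probability at most $\delta$. It is *reliable* if this holds for all instances.

**Designs and widths.** Let $\mathcal V=\mathrm{conv}\{xx^\top:x\in\mathcal X\}$ be the set of design matrices, and let $\mathcal V_+$ be the invertible ones.

**Definition 2.** For nonempty compact $\mathcal Z\subset\mathcal X$, let
$$w(\mathcal Z)=\inf_{V\in\mathcal V_+}\mathbb E\max_{z\in\mathcal Z}z^\top V^{-1/2}g,\qquad \rho(\mathcal Z)=\inf_{V\in\mathcal V_+}\max_{z\in\mathcal Z}\|z\|^2_{V^{-1}},\qquad \rho_1(\mathcal Z)=\sup_{z\in\mathcal Z}\rho(\{z\}).$$

All three are monotone in $\mathcal Z$, and $\rho_1\le1$. The Kiefer–Wolfowitz theorem gives $\rho(\mathcal X)=d$, and hence $w(\mathcal X)\le d$.

**Definition 3.** Let $\Gamma\ne0$. For $\varepsilon\ge|\Gamma|$, let $\mathcal Z_\varepsilon=\{x\in\mathcal X:f(x)\ge-\varepsilon\}$. The *search cost* and *certification cost* of $\mathcal I$ are
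$$\mathsf S=\sup_{\varepsilon\ge|\Gamma|}\frac{w(\mathcal Z_\varepsilon)^2+\rho(\mathcal Z_\varepsilon)}{\varepsilon^2},\qquad \mathsf C=\begin{cases}\sup_{\varepsilon\ge|\Gamma|}\rho_1(\mathcal Z_\varepsilon)/\varepsilon^2&\text{if }\Gamma>0,\\[2pt] \sup_{\varepsilon\ge|\Gamma|}\rho(\mathcal Z_\varepsilon)/\varepsilon^2&\text{if }\Gamma<0.\end{cases}$$

Feasibility is certified at one point, while infeasibility must be certified everywhere, which explains the two cases. Feasible instances have $\mathsf C\le\Gamma^{-2}$. For one infeasible constraint $a^\top x\ge0$ on the simplex, $\mathsf C$ is within a factor of $4$ of $\sum_k(a^k)^{-2}$, as in Kaufmann et al. (2018).

**Standard conditions.** We do not assume that $A$ is bounded. The hard instances behind Theorem 7 have rows of norm $O_{\mathcal X}(\gamma)$, so they obey the condition $\|A^i\|\le1$ of Gangrade et al. for all small $\gamma$. If the arm set is not convex and constraints are imposed on randomised policies, our results apply to its convex hull. Every design matrix is then dominated by one supported on the original arms.

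## 3 A Feasibility Test Based on Local Designs

### 3.1 Motivation

Once $f$ is known to accuracy $\varepsilon$, only actions that violate the constraints by $O(\varepsilon)$ remain relevant. So we estimate $A$ on a shrinking region. In the feasible case the search can be run at constant confidence, since its output is cheap to check.

### 3.2 Background on Uniform Estimation

**Lemma 4.** Let $\mathcal A\subset\mathcal X$ be nonempty and compact, $\varepsilon>0$ and $\eta\in(0,1/2]$. There is a fixed sequence of at most
$$C\Big(d+\frac{w(\mathcal A)^2+\rho(\mathcal A)\log(m/\eta)}{\varepsilon^2}\Big)$$
actions whose least squares estimate satisfies $\max_{x\in\mathcal A}\|(\hat A-A)x\|_\infty\le\varepsilon$ with probability at least $1-\eta$.

We write $\mathrm{Est}(\mathcal A,\varepsilon,\eta)$ for the resulting function $\hat f(x)=\min_i(\hat Ax-\alpha)^i$, computed from fresh samples.

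### 3.3 The Local Design Test

> **Subroutine $\mathrm{Elim}(\eta)$.** Set $\mathcal A_0=\mathcal X$. For $j=0,1,\dots$:
> 1. Let $\varepsilon_j=d2^{-j}$ and $\hat f=\mathrm{Est}\big(\mathcal A_j,\varepsilon_j,\eta/(2(j+1)^2)\big)$.
> 2. If $\max_{\mathcal A_j}\hat f\ge4\varepsilon_j$, return a maximiser $\hat x$ together with $\varepsilon_j$.
> 3. Let $\mathcal A_{j+1}=\{x\in\mathcal A_j:\hat f(x)\ge-\varepsilon_j\}$. If this is empty, return *empty*.
>
> **Local Design Test (LDT).** For $s=1,2,\dots$, let $\delta_s=\delta/(4s^2)$. Abandon any step below that would use more than $2^s$ samples.
> 1. Run $\mathrm{Elim}(\delta_s)$. If it returns *empty*, stop and declare infeasibility.
> 2. Run $\mathrm{Elim}(1/8)$.
> 3. If step 2 returned $(\hat x,\varepsilon)$, compute $\hat f=\mathrm{Est}(\{\hat x\},\varepsilon,\delta_s)$. If $\hat f(\hat x)>\varepsilon$, stop and declare feasibility.

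**Theorem 5.** LDT is reliable. If $\Gamma\neq0$, then $\mathbb E[\tau]\le CN\log\log(16+N)$, where
$$N=J\log(2mJ)\,\big[\mathsf S+d+(\mathsf C+1)\log(1/\delta)\big],\qquad J=\log(e+d/|\Gamma|).$$

Lemma 4 and Theorem 5 are proved in §A.

## 4 Minimax Lower Bounds

### 4.1 Main Results

Fix a nonempty compact convex $\mathcal Z\subset\mathcal X$ and $\gamma>0$. Call an instance with $d$ constraints *$(\mathcal Z,\gamma)$-separated* if either $\max_{\mathcal Z}f\ge\gamma$ or $\max_{\mathcal X}f\le-\gamma$.

**Theorem 6.** Every test that is reliable on the $(\mathcal Z,\gamma)$-separated instances satisfies
$$\sup_{\text{feasible}}\mathbb E[\tau]\ge\frac c{\gamma^2}\Big(\frac{w(\mathcal Z)^2}{\log^6d}+\rho(\mathcal Z)+\rho_1(\mathcal Z)\log\frac1\delta\Big),\qquad \sup_{\text{infeasible}}\mathbb E[\tau]\ge\frac c{\gamma^2}\Big(\frac{w(\mathcal Z)^2}{\log^6d}+\rho(\mathcal Z)\log\frac1\delta\Big).$$
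The suprema are over separated instances. The bounds hold even if all rows of $A$ but the first are revealed.

The first consequence is the minimax cost on every domain. Let $T^*$ be the least worst-case value of $\mathbb E[\tau]$ over instances with $m$ constraints and $|\Gamma|\ge\gamma$, among tests reliable on these instances.

**Theorem 7.** For every convex domain $\mathcal X$, every $m\ge d$ and every $\gamma\in(0,1]$,
$$c\,\frac{w(\mathcal X)^2/\log^6d+d\log(1/\delta)}{\gamma^2}\ \le\ T^*\ \le\ C\,\frac{w(\mathcal X)^2+d\log(m/\delta)}{\gamma^2}.$$

**Implications.** The upper bound is Lemma 4 with $\mathcal A=\mathcal X$. That procedure is nonadaptive and learns every constraint at every action. If an objective is included as a further row, it also finds a point that is $O(\gamma)$-feasible and $O(\gamma)$-optimal, whenever the program is feasible. So in the worst case, neither adaptivity nor asking for only one bit saves more than logarithmic factors. Testing is cheaper than solving only because $|\Gamma|$ may exceed the accuracy required of a solution, which is the saving that Gangrade et al. emphasise.

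The second consequence is local. A search cost cannot be charged to a single feasible instance, since a test may simply try that instance's best action first. We therefore compare $\mathcal I$ with the instances that are at least as clear-cut.

Let $\mathcal M(\mathcal I)$ consist of the instances $\mathcal I'$ with at most $m+d$ constraints such that
$$\operatorname{sign}\Gamma'=\operatorname{sign}\Gamma,\qquad|\Gamma'|\ge|\Gamma|,\qquad\mathcal Z'_\varepsilon\subset\mathcal Z_{3\varepsilon}\ \text{ for all }\varepsilon\ge|\Gamma'|.$$
For infeasible instances, the last condition says that each action's violation under $\mathcal I'$ is at least a third of its violation under $\mathcal I$.

**Theorem 8.** Let $\mathcal I$ be any instance with $\Gamma\ne0$, and let $\mathsf S,\mathsf C$ be its costs. Every reliable test satisfies
$$\sup_{\mathcal I'\in\mathcal M(\mathcal I)}\mathbb E_{\mathcal I'}[\tau]\ge c\Big(\frac{\mathsf S}{\log^6d}+\mathsf C\log\frac1\delta\Big).$$
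For LDT, which does not know $\mathcal I$, the same supremum is $\widetilde O(\mathsf S+d+(\mathsf C+1)\log(1/\delta))$. The hidden factors are those of Theorem 5 with $m+d$ in place of $m$.

### 4.2 From Widths to Cubes, and from Cubes to Hard Programs

Say that $\mathcal Z$ *carries a $(k,R)$-cube* if there is a linear map $\Phi:\mathbb R^d\to\mathbb R^k$ such that $\Phi\mathcal Z$ contains a translate of $[-1,1]^k$, and $\|\Phi x\|\le R$ for all $x\in\mathcal X$. The width term in Theorem 6 comes from the next two results.

**Proposition 9.** If $w(\mathcal Z)>0$, then $\mathcal Z$ carries a $(k,R)$-cube with $k^3/R^2\ge c\,w(\mathcal Z)^2/\log^5d$.

**Proposition 10.** There is an absolute constant $k_0$ with the following property. If $\mathcal Z$ carries a $(k,R)$-cube with $k\ge k_0$, then every test as in Theorem 6 satisfies
$$\mathbb P\Big(\tau>\frac{c\,k^3}{R^2\gamma^2\log k}\Big)\ge\frac12$$
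on some feasible separated instance and on some infeasible one.

For Proposition 9 (§B), optimality of a design bounds the length of all actions in a certain subspace. $K$-convexity then shows that the projection of $\mathcal Z$ on that subspace has large volume.

For Proposition 10 (§C), known constraints restrict attention to a section of the cube by a subspace $F$. We choose $F$ so that all vectors in $F$ and in $F^\perp$ are spread over many coordinates. Spreadness of $F^\perp$ makes the value of the program equal to $\|\theta\|_1$ whenever the unknown row $\theta$ is sparse. Spreadness of $F$ forces every precise measurement to pick up a Gaussian mask, which we place on a hidden set of coordinates. No single coordinate can then be measured to better than constant accuracy, and moment matching applies.

Theorems 6–8 are deduced in §D.

## 5 Examples

The table gives $\gamma^2T^*$ up to logarithmic factors, for fixed $\delta$ and $m\ge d$. Each lower bound follows from Proposition 10, with $\Phi$ a rescaled coordinate projection.

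| Domain | Order of the cube's side | Rate |
|---|---|---|
| $\ell_p$ ball, $1\le p\le2$ | $d^{-1/p}$ | $d^{3-2/p}$ |
| $\ell_p$ ball, $p\ge2$ | $d^{-1/p}$ | $d^2$ |
| $\{x\in[0,1]^d:\sum_ix^i\le s\}$, integer $s\le d$ | $s/d$ | $ds$ |
| Doubly substochastic $n\times n$ matrices | $1/n$ | $n^3$ |
| Positive semidefinite $n\times n$ matrices of trace at most $1$ | $n^{-3/2}$ | $n^3$ |
| Convex hull of $n$ orthogonal $n$-dimensional unit balls | $n^{-3/2}$ | $n^3$ |

In all rows but the fifth, the domain itself contains the cube. In the fifth, half of the symmetric sign matrices $E$ with zero diagonal have operator norm at most $C\sqrt n$. For these, $I/(2n)+E/(2Cn^{3/2})\in\mathcal X$, and the Sauer–Shelah lemma gives a cube on $\Omega(n^2)$ coordinates.

For the upper bounds, the first row uses the uniform design on the coordinate vectors, and the second uses $w\le d$. The others use the bound $w^2\le2d\log K$ for sets of $K$ points, applied to the vertices or to a net of the extreme points.

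On the last domain, a $\gamma$-optimal action for an unconstrained objective can be found with $\widetilde O(n^2/\gamma^2)$ samples (Maiti et al., 2026, Theorem 7). Testing feasibility there is harder by a factor of about $\sqrt d$.

## 6 Discussion

On convex domains, the cost of search at moderate $\delta$ is given by the Gaussian widths of the nearly feasible regions. Several questions remain. We have not optimised the logarithmic factors, and we make no claim that LDT is computationally efficient. Some lower bound on $m$ is needed in Theorem 7, as one constraint on the ball shows, and we do not characterise the range $m<d$. Our lower bound also uses convexity, so it does not cover the feasibility of pure actions in a nonconvex arm set.

## References

Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Program.*, 2021.

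T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

U. Das, A. Azize, D. Basu. Safely optimal: pure exploration in bandits with unknown linear constraints. arXiv:2612.41198, 2026.

R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

T. Figiel, N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 1979.

A. Gangrade, A. Gopalan, V. Saligrama, C. Scott. Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648, 2024.

D. Haussler, P. M. Long. A generalization of Sauer's lemma. *J. Combin. Theory A*, 1995.

Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

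B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

B. S. Kashin, V. N. Temlyakov. A remark on compressed sensing. *Math. Notes*, 2007.

J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. *NeurIPS*, 2020.

E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

E. Kaufmann, W. M. Koolen, A. Garivier. Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*, 2018.

O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.

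S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

C. A. Rogers, G. C. Shephard. The difference body of a convex body. *Arch. Math.*, 1957.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## A Analysis of LDT

### A.1 Proof of Lemma 4

We use two known facts.

- *Rounding* (Allen-Zhu et al., 2021). For $V\in\mathcal V_+$ and $n\ge Cd$, there are $x_1,\dots,x_n\in\mathcal X$ with $U:=\sum_tx_tx_t^\top\succeq nV/2$.
- *Talagrand's comparison inequality* (Vershynin, 2018, §8.6). If $\xi$ is a $1$-subGaussian vector and $\mathcal T$ is compact, then with probability at least $1-2e^{-u^2}$,
$$\max_{y\in\mathcal T}|y^\top\xi|\le C\Big(\mathbb E\max_{y\in\mathcal T}y^\top g+u\max_{y\in\mathcal T}\|y\|\Big).$$

Take one design that attains $w(\mathcal A)$ within $\varepsilon$, and another that attains $\rho(\mathcal A)$ within $\varepsilon^2/\log(m/\eta)$. Let $V$ be their average, and round it. Both design criteria decrease in the semidefinite order; for the width, this follows from Jensen's inequality.

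For each row $i$, the vector $U^{1/2}(\hat A^i-A^i)^\top=U^{-1/2}\sum_tx_t\zeta^i_t$ is $1$-subGaussian. Apply the comparison inequality with $\mathcal T=U^{-1/2}\mathcal A$ and $u^2=\log(2m/\eta)$, and take a union bound over rows. The uniform error is at most
$$Cn^{-1/2}\big(w(\mathcal A)+\sqrt{\rho(\mathcal A)\log(m/\eta)}+\varepsilon\big),$$
which is at most $\varepsilon$ for $n$ as claimed. ∎

### A.2 Proof of Theorem 5

Call a run of $\mathrm{Elim}(\eta)$ *accurate* if each of its estimates meets its target accuracy. This has conditional probability at least $1-\eta$ given the past.

**Reliability.** An accurate run never removes a point with $f\ge0$, so it does not return *empty* on a feasible instance. If the estimate in step 3 of LDT is accurate, then $\hat f(\hat x)>\varepsilon$ implies $f(\hat x)>0$. The error probability is thus at most $\sum_s2\delta_s\le\delta$.

**Cost of an accurate run.** Suppose that phase $j\ge1$ is reached. Then $f\ge-2\varepsilon_{j-1}=-4\varepsilon_j$ on the nonempty set $\mathcal A_j$. If $\Gamma<0$, this gives $|\Gamma|\le4\varepsilon_j$. If $\Gamma>0$, the maximiser of $f$ has survived and phase $j-1$ did not return, so $\Gamma<5\varepsilon_{j-1}$. In both cases,
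$$|\Gamma|\le10\varepsilon_j\quad\text{and}\quad\mathcal A_j\subset\mathcal Z_{10\varepsilon_j}.\tag{1}$$
In particular there are at most $CJ$ phases. Phase $0$ costs at most $C(d+\log(m/\eta))$.

Let $\mathsf R=\sup_{\varepsilon\ge|\Gamma|}\rho(\mathcal Z_\varepsilon)/\varepsilon^2\le\mathsf S$. By (1) and Lemma 4, the whole run costs at most
$$CJ\big(d+\mathsf S+(\mathsf R+1)\log(2mJ/\eta)\big).\tag{2}$$

**Stopping time.** If $\Gamma<0$, then $\mathsf R=\mathsf C$. An accurate run in step 1 returns *empty*, and by (2) it needs at most $CN\log(2s)$ samples.

If $\Gamma>0$, an accurate run in step 2 needs at most $CN$ samples and returns $(\hat x,\varepsilon)$ with $f(\hat x)\ge3\varepsilon$. By (1), either $\varepsilon=d$ or $\varepsilon\ge\Gamma/10$. Since $\hat x\in\mathcal Z_\Gamma$ and $w(\{\hat x\})=0$, step 3 needs at most
$$C\big(d+(\mathsf C+1)\log(m/\delta_s)\big)\le CN\log(2s)$$
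samples. If its estimate is accurate, the test stops.

So every stage with $2^s\ge CN\log(2s)$ stops with conditional probability at least $3/4$. This covers all $s\ge s_0$, for some $s_0$ with $2^{s_0}\le CN\log\log(16+N)$. Stage $s$ costs at most $3\cdot2^s$, and summing the geometric series gives $\mathbb E[\tau]\le C2^{s_0}$. ∎

## B Proof of Proposition 9

We use two published theorems.

- *Pisier's inequality* (Pisier, 1989, Ch. 2). Let $\phi$ be a bounded measurable map from $\mathbb R^d$ to a normed space of dimension at most $d$. With $K=C\log d$,
$$\mathbb E\Big\|\sum_ig^i\,\mathbb E[g^i\phi(g)]\Big\|^2\le K^2\,\mathbb E\|\phi(g)\|^2.$$
- *Rogers and Shephard (1957).* A convex body $\mathcal Y\subset\mathbb R^r$ satisfies $\mathrm{vol}(\mathcal Y-\mathcal Y)\le4^r\,\mathrm{vol}(\mathcal Y)$.

We also need a multivalued form of Sauer's lemma (cf. Haussler and Long, 1995). A *box* consists of a set $E\subset[r]$, possibly empty, and a two-element subset of $[q]$ for each $i\in E$. Its dimension is $|E|$. A set $\mathcal S\subset[q]^r$ *shatters* the box if its projection on $E$ contains the product of these pairs.

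**Lemma 11.** A nonempty $\mathcal S\subset[q]^r$ shatters at least $|\mathcal S|$ boxes.

*Proof.* We induct on $r$, the case $r=0$ being trivial. Slice $\mathcal S$ by its last coordinate. Suppose a box on the first $r-1$ coordinates is shattered by exactly $j\ge1$ slices. Then $\mathcal S$ shatters this box and $\binom j2$ extensions of it to the last coordinate. Since $1+\binom j2\ge j$, the set $\mathcal S$ shatters at least as many boxes as its slices do in total. ∎

**Step 1: optimality of the design.** Let $h(u)=\max_{z\in\mathcal Z}z^\top u$, and fix $V_0\in\mathcal V_+$. Minimise $\mathbb E\,h(V^{-1/2}g)$ over the compact set of matrices $V=(V_0+V')/2$ with $V'\in\mathcal V$. Call the minimum $\omega$, so that $\omega\ge w(\mathcal Z)$. The proposition is invariant under linear changes of coordinates, so assume that the minimiser is $V=I$.

The function $h$ is Lipschitz, and $\nabla h\in\mathcal Z$ almost everywhere. Put $B=\mathbb E[\nabla h(g)g^\top]$. This is the Hessian at $0$ of the convex function $u\mapsto\mathbb E\,h(u+g)$, so it is symmetric and positive semidefinite. Homogeneity of $h$ gives $\operatorname{tr}B=\omega$.

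For $x\in\mathcal X$ and $t\in[0,1]$, the matrix $V_t=I+\frac t2(xx^\top-V')$ is admissible. By dominated convergence,
$$0\le\frac{d}{dt}\Big|_{t=0^+}\mathbb E\,h(V_t^{-1/2}g)=-\frac14\operatorname{tr}\big(B(xx^\top-V')\big).$$
Since $V'\preceq2I$, it follows that $x^\top Bx\le2\omega$ on $\mathcal X$.

Rotate so that $B=\mathrm{diag}(\beta_1\ge\dots\ge\beta_d)$. As $\sum_i\beta_i=\omega$, there is an $r$ with $r\beta_r\ge\omega/(1+\log d)$. Let $\beta=\beta_r$, and let $\Pi$ project on the first $r$ coordinates. Then
$$r\beta\ge\frac{\omega}{1+\log d},\qquad\|\Pi x\|^2\le\frac{2\omega}\beta\quad\text{for all }x\in\mathcal X.\tag{3}$$

**Step 2: volume.** The set $\mathcal D=\mathcal Z-\mathcal Z$ is the unit ball of a norm on its span. Apply Pisier's inequality to $\phi=\nabla h-z_0$, for any fixed $z_0\in\mathcal Z$. This gives $\mathbb E\|Bg\|_{\mathcal D}\le K$.

Let $\xi$ be uniform on $[-1,1]^r\times\{0\}^{d-r}$, and let $\epsilon$ be a uniform sign vector. The contraction principle and Jensen's inequality give
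$$\mathbb E\|\beta\xi\|_{\mathcal D}\le\mathbb E\|B\epsilon\|_{\mathcal D}\le\sqrt{\pi/2}\;\mathbb E\|Bg\|_{\mathcal D}\le2K.$$
Put $\ell=\beta/(4K)$, $\mathcal Q=[-\ell,\ell]^r$, $\mathcal Y=\Pi\mathcal Z$ and $\mathcal Q'=\mathcal Q\cap(\mathcal Y-\mathcal Y)$. By Markov's inequality, $\mathrm{vol}(\mathcal Q')\ge\mathrm{vol}(\mathcal Q)/2$. In particular, $\mathcal Y$ has nonempty interior.

The function $y\mapsto\mathrm{vol}(\mathcal Y\cap(y+\mathcal Q'))$ has integral $\mathrm{vol}(\mathcal Y)\,\mathrm{vol}(\mathcal Q')$. It is supported on $\mathcal Y-\mathcal Q'$. This set lies in a translate of $2(\mathcal Y-\mathcal Y)$, so its volume is at most $8^r\,\mathrm{vol}(\mathcal Y)$. Hence some $y$ satisfies
$$\mathrm{vol}(\mathcal Y\cap(y+\mathcal Q))\ge8^{-r}\,\mathrm{vol}(\mathcal Q')\ge16^{-r}\,\mathrm{vol}(\mathcal Q).$$

**Step 3: a cube.** Place a uniformly shifted grid of $32^r$ points, with spacing $\ell/16$, in $y+\mathcal Q$. For some shift, at least $2^r$ of these points lie in $\mathcal Y$. Let $k$ be the largest dimension of a box that they shatter. Lemma 11 gives $k\ge1$ and
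$$2^r\le\sum_{i\le k}\binom ri\binom{32}2^i\le(496\,er/k)^k.$$
The map $t\mapsto t\log(496e/t)$ increases on $(0,1]$ and is below $\log2$ at $t=1/16$. Therefore $k>r/16$.

By convexity, the projection of $\mathcal Y$ on the coordinates of this box contains a cube of side $\ell/16$. Let $\Phi$ be $32/\ell$ times this coordinate projection. By (3), we may take $R^2=CK^2\omega/\beta^3$, and
$$\frac{k^3}{R^2}\ge\frac{c\,(r\beta)^3}{K^2\omega}\ge\frac{c\,\omega^2}{\log^5d}.\qquad∎$$

## C Proof of Proposition 10

### C.1 The Instances

**Centring.** Group the coordinates of $\Phi$ in pairs. For each pair, choose a unit vector in $\mathbb R^2$ orthogonal to the corresponding part of the cube's centre, and replace the pair by its inner product with this vector. This does not increase $R$, and it maps each square onto an interval containing $[-1,1]$.

Keep $2\lfloor k/6\rfloor$ of the new coordinates, and rename this number $k$. We may thus assume that $k$ is even, that $2k+1\le d$, and that $\Phi\mathcal Z\supset[-1,1]^k$. Below, $o(1)$ denotes a quantity bounded by an absolute function of $k$ that tends to $0$.

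We use two more published results.

- *Kashin's splitting* (Kashin, 1977; Pisier, 1989, Ch. 6). There is an absolute $\kappa\in(0,1]$ such that, for each even $k$, some subspace $F\subset\mathbb R^k$ satisfies
$$\|v\|_1\ge\kappa\sqrt k\,\|v\|\quad\text{for all }v\in F\cup F^\perp.\tag{4}$$
- *Moment matching* (Cai and Low, 2011, Lemma 1, with Bernstein's bound on approximating $|s|$). For even $n$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $n$ moments and $\int|s|\,d\nu_1-\int|s|\,d\nu_0\ge c/n$.

Fix the absolute constants
$$p=\frac{\kappa^2}{16},\qquad b=\frac{p\kappa}4,\qquad Q=\frac8{b^2},\qquad\eta=\frac{p^2}{2+4\log(3/b)}.$$
Let $n$ be the least even integer above $5\log k$, and let $M=\sqrt{n/(8Q)}$.

**Value of a sparse vector.** Suppose that $\theta\in\mathbb R^k$ has at most $4pk$ nonzero entries, and let $v\in F^\perp$. By Cauchy–Schwarz and (4), at most half of the $\ell_1$ mass of $v$ lies on the support of $\theta$. So $\|\theta+v\|_1\ge\|\theta\|_1$ (cf. Kashin and Temlyakov, 2007). By duality,
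$$\max\{\theta^\top u:u\in F,\ \|u\|_\infty\le1\}=\min_{v\in F^\perp}\|\theta+v\|_1=\|\theta\|_1.\tag{5}$$

**Priors.** Let $E=\{1,\dots,\lfloor pk\rfloor\}$. Let $D$ contain each index of $[k]\setminus E$ independently with probability $p$. Under prior $j\in\{0,1\}$, the coordinates of $\theta$ are independent given $D$, with

- $\theta^i/M\sim\nu_j$ for $i\in E$;
- $\theta^i\sim N(0,1)$ for $i\in D$;
- $\theta^i=0$ otherwise.

Write the means of $\|\theta\|_1$ under priors $0$ and $1$ as $a-2\Delta$ and $a+2\Delta$. Then
$$\Delta\ge c|E|M/n\ge ck/\sqrt{\log k},$$
while both variances are $O(k\log k)$. Call $\theta$ *typical* if it has at most $4pk$ nonzero entries and $\|\theta\|_1$ is within $\Delta$ of its mean. By Chebyshev's inequality, this has probability $1-o(1)$ under each prior.

**Constraints.** Let $u(x)$ be the orthogonal projection of $\Phi x$ on $F$. Put $L=a+3\Delta$ and $\sigma=2\gamma/\Delta$. The instance indexed by $\theta$ has slack
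$$f_\theta(x)=\sigma\min\big\{\theta^\top u(x)-a,\ \ L(1-\|u(x)\|_\infty)\big\}.$$
This is a minimum of $2k+1$ affine functions. Only the first row depends on $\theta$, and $\alpha$ does not. We pad to $d$ constraints using zero rows with $\alpha^i=-\gamma$, which preserves separation.

Let $\theta$ be typical for prior $1$, so that $a+\Delta\le\|\theta\|_1\le L$. Let $u^*$ attain (5). The point $(1-\frac\Delta{2L})u^*$ lies in $F\cap[-1,1]^k$, so it equals $u(z)$ for some $z\in\mathcal Z$. Both terms in the minimum are at least $\Delta/2$ at $z$. Hence $f_\theta(z)\ge\gamma$.

Let $\theta$ be typical for prior $0$, so that $\|\theta\|_1\le a-\Delta$, and let $x\in\mathcal X$. If $\|u(x)\|_\infty\ge1+\frac\Delta{2L}$, the second term is at most $-\Delta/2$. Otherwise the first term is at most $\|\theta\|_1+\Delta/2-a\le-\Delta/2$. Hence $f_\theta(x)\le-\gamma$.

So typical instances are separated. They are feasible under prior $1$ and infeasible under prior $0$.

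### C.2 The Priors Cannot Be Distinguished

**Lemma 12.** Let $T=\lfloor\eta k/(\sigma R)^2\rfloor$. For any test, the laws of the first $T$ rounds under the two priors, including the test's own randomness, are within $2/k+e^{-p^2k/4}$ in total variation.

*Proof.* If the test stops early, extend it by playing a fixed action. Condition on its internal randomness and on the noise in all rows but the first. These are independent of $\theta$. Each action is now a function of the earlier scores in the first row.

Let $Y\in\mathbb R^T$ collect those scores. Its density is $(2\pi)^{-T/2}\exp(-\|Y-X\theta\|^2/2)$, where $X=X(Y)$ has rows $\sigma u(x_t)^\top$. For every $Y$, these rows lie in $F$, and $\operatorname{tr}XX^\top\le\eta k$.

Fix $D$, and fix the part $s\in\mathbb R^k$ of $\theta$ that is supported on $E$. Let $X_D$ consist of the columns of $X$ indexed by $D$. Integrating out the Gaussian coordinates, pointwise in $Y$, gives the probability density
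$$q_{s,D}(Y)=\frac{\exp\big(-\frac12(Y-Xs)^\top\Sigma_D^{-1}(Y-Xs)\big)}{(2\pi)^{T/2}\sqrt{\det\Sigma_D}},\qquad\Sigma_D=I+X_DX_D^\top.$$

Let $H(Y)\subset F$ be the span of the right singular vectors of $X$ with singular value above $1$. Its dimension is at most $\eta k$. Call $(D,Y)$ *good* if $\|v_D\|\ge b\|v\|$ for all $v\in H(Y)$, where $v_D$ is the restriction of $v$ to $D$.

*Step 1: the test cannot avoid the mask.* Fix a unit vector $v\in F$. By (4), at least $4pk$ of its coordinates have magnitude at least $\kappa/(2\sqrt k)$. At least $3pk$ of these lie outside $E$. By the Chernoff bound, $D$ contains at least $p^2k$ of them with probability at least $1-e^{-p^2k/2}$, and in that case $\|v_D\|\ge2b$.

Take a union bound over a $b$-net of the unit sphere of $H(Y)$. For each *fixed* $Y$, this gives
$$\mathbb P_D\big((D,Y)\text{ is not good}\big)\le(3/b)^{\eta k}e^{-p^2k/2}.$$

The actual $Y$ depends on $D$, but only weakly. Since $I\preceq\Sigma_D\preceq\Sigma_{[k]}$ and $\det\Sigma_{[k]}\le e^{\eta k}$, we have the pointwise bound
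$$q_{s,D}\le e^{\eta k/2}\,q_{s,[k]}.$$
Here $q_{s,[k]}$ is the density of $Y$ when $\theta\sim N(s,I_k)$, and it does not involve $D$. So for every $s$, by the choice of $\eta$,
$$\mathbb E_D\int\mathbf 1\{\text{not good}\}\,q_{s,D}\,dY\le e^{\eta k/2}(3/b)^{\eta k}e^{-p^2k/2}=e^{-p^2k/4}.\tag{6}$$

*Step 2: the mask limits precision.* Let $(D,Y)$ be good, and let $X_i$ be a column of $X$. For $y\in\mathbb R^T$, write $v=X^\top y=v'+v''$ with $v'\in H(Y)$ and $v''\perp H(Y)$. Then $\|v''\|\le\|y\|$, and so
$$|y^\top X_i|\le\|v\|\le\frac{\|v_D\|+\|y\|}b+\|y\|\le\frac2b\big(\|v_D\|+\|y\|\big).$$
Since $y^\top\Sigma_Dy=\|y\|^2+\|v_D\|^2$, we obtain
$$X_i^\top\Sigma_D^{-1}X_i=\sup_{y\ne0}\frac{(y^\top X_i)^2}{y^\top\Sigma_Dy}\le Q.\tag{7}$$

*Step 3: swapping the priors.* Fix an event $\mathcal B\subset\mathbb R^T$, and let
$$G(s)=\mathbb E_D\int_{\mathcal B}\mathbf 1\{\text{good}\}\,q_{s,D}\,dY.$$
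Hold all coordinates of $s$ fixed except $s^i$, where $i\in E$. For each $(D,Y)$, the formula for $q_{s,D}(Y)$ is entire in $s^i$. Giving $s^i$ an imaginary part $t$ multiplies its modulus by $\exp(t^2X_i^\top\Sigma_D^{-1}X_i/2)$. So by (7), on the complex circle $|s^i|=2M$,
$$\mathbb E_D\int\mathbf 1\{\text{good}\}\,|q_{s,D}|\,dY\le e^{2QM^2}=e^{n/4}.$$
By Cauchy's formula and Fubini's theorem, $G=\sum_jc_j(s^i)^j$ on $[-M,M]$, with $|c_j|\le e^{n/4}(2M)^{-j}$. Thus $G$ is within $e^{n/4}2^{-n}\le k^{-2}$ of a polynomial of degree $n$ on this interval.

The first $n$ moments of $\nu_0$ and $\nu_1$ agree. So changing the law of $s^i/M$ from $\nu_0$ to $\nu_1$ changes the mean of $G$ by at most $2k^{-2}$. Doing this for each $i\in E$ in turn changes it by at most $2/k$. By (6), the probability of $\mathcal B$ under either prior exceeds the mean of $G$ by an amount in $[0,e^{-p^2k/4}]$. The lemma follows. ∎

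### C.3 Conclusion

Under prior $0$, the test declares feasibility by time $T$ with probability at most $1/8+o(1)$. By Lemma 12, the same holds under prior $1$. Under prior $1$, it declares infeasibility with probability at most $1/8+o(1)$. Hence $\mathbb P(\tau\le T)\le1/4+o(1)$ under prior $1$.

For large $k$, some typical feasible instance therefore has $\mathbb P(\tau>T)\ge1/2$. Exchanging the priors gives an infeasible one. Finally, $\tau>T$ implies
$$\tau>\frac{\eta k\Delta^2}{4\gamma^2R^2}\ge\frac{ck^3}{R^2\gamma^2\log k}.\qquad∎$$

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 6

It suffices to prove the bound for each summand separately.

**The terms in $\rho$ and $\rho_1$.** These follow from standard changes of measure. Consider the single constraint $a^\top x\ge\gamma$, padded as in §C.1. It gives a separated infeasible instance if $a=0$. It gives a separated feasible instance if $a^\top z=2\gamma$ for some $z\in\mathcal Z$.

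Up to a stopping time of finite mean, the KL divergence between these two instances is $\frac12\mathbb E\sum_t(a^\top x_t)^2$, with the expectation taken under its first argument. At the stopping time of a reliable test, this is at least $\log\frac1{2.4\delta}\ge\frac12\log\frac1\delta$ (Kaufmann et al., 2016, Lemma 1).

Assume $\rho=\rho(\mathcal Z)>0$, and fix $V_0\in\mathcal V_+$. Let $\tau'$ be a stopping time with mean $t\in(0,\infty)$ under $a=0$, and put
$$U=tV_0+\mathbb E_0\sum_{s\le\tau'}x_sx_s^\top.$$
Since $U/(2t)\in\mathcal V_+$, some $z\in\mathcal Z$ has $\|z\|^2_{U^{-1}}\ge\rho/(2t)$. Take $a=2\gamma U^{-1}z/\|z\|_{U^{-1}}^2$. Then $a^\top z=2\gamma$, and up to time $\tau'$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\tfrac12\|a\|_U^2\le4\gamma^2t/\rho.$$

- Taking $\tau'=\tau$ gives $\mathbb E_0[\tau]\ge\rho\log(1/\delta)/(8\gamma^2)$.
- Taking $\tau'=T:=\lfloor\rho/(32\gamma^2)\rfloor$, Pinsker's inequality gives $\mathbb P_a(\tau\le T)\le2\delta+1/4\le1/2$. Hence $\mathbb E_a[\tau]\ge\rho/(64\gamma^2)$. If $T=0$, this bound is trivial.

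Next take a nonzero $z\in\mathcal Z$, and let $\lambda$ be its norm with respect to the unit ball $\mathrm{conv}(\mathcal X\cup-\mathcal X)$. Then $zz^\top\preceq\lambda^2V$ for some $V\in\mathcal V$, so $\rho(\{z\})\le\lambda^2$. By duality, some $a$ has $a^\top z=2\gamma$ and $|a^\top x|\le2\gamma/\lambda$ on $\mathcal X$. The divergence per round is at most $2\gamma^2/\lambda^2$, which gives
$$\mathbb E_a[\tau]\ge\rho(\{z\})\log(1/\delta)/(4\gamma^2).$$

**The width term.** Assume $w(\mathcal Z)>0$, and take the cube given by Proposition 9. Note that $k\le d$. If $k\ge k_0$, Proposition 10 gives $\mathbb E[\tau]\ge c\,w(\mathcal Z)^2/(\gamma^2\log^6d)$ in both the feasible and the infeasible case.

Suppose instead that $k<k_0$. Some $z\in\mathcal Z$ has $|(\Phi z)^1|\ge1$, while $|(\Phi x)^1|\le R$ on $\mathcal X$. By Cauchy–Schwarz, $\rho(\mathcal Z)\ge R^{-2}$. Therefore $w(\mathcal Z)^2/\log^5d\le C\rho(\mathcal Z)$, and the bounds in $\rho$ suffice.

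In each family used above, the instances differ only in their first row. ∎

### D.2 Proof of Theorem 7

For the lower bound, apply Theorem 6 with $\mathcal Z=\mathcal X$, pad to $m$ constraints, and recall that $\rho(\mathcal X)=d$. For the upper bound, compute $\hat f=\mathrm{Est}(\mathcal X,\gamma/2,\delta)$ and decide by the sign of $\max_{\mathcal X}\hat f$. ∎

### D.3 Proof of Theorem 8

Each $\mathcal I'\in\mathcal M(\mathcal I)$ has $\mathsf S'\le9\mathsf S$, $\mathsf C'\le9\mathsf C$ and $|\Gamma'|\ge|\Gamma|$. So the upper bound follows from Theorem 5.

For the lower bound, fix $\varepsilon\ge|\Gamma|$. The set $\mathcal Z_\varepsilon$ is nonempty, compact and convex. Given a $(\mathcal Z_\varepsilon,\varepsilon)$-separated instance with slack $\tilde f$, append to it the constraints of $\mathcal I$, each relaxed by $2\varepsilon$. The resulting instance $\mathcal I'$ has $m+d$ constraints and slack
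$$f'=\min\{\tilde f,\ f+2\varepsilon\}.$$
Since $f+2\varepsilon\ge\varepsilon$ on $\mathcal Z_\varepsilon$, we have $\Gamma'\ge\varepsilon$ if the separated instance is feasible. Otherwise $\Gamma'\le-\varepsilon$.

Moreover $f'\le f+2|\Gamma'|$, so $\mathcal Z'_{\varepsilon'}\subset\mathcal Z_{3\varepsilon'}$ for all $\varepsilon'\ge|\Gamma'|$. Thus $\mathcal I'\in\mathcal M(\mathcal I)$ whenever $\Gamma'$ has the sign of $\Gamma$.

The appended rows are fixed, so their feedback can be simulated. Any reliable test therefore yields a test that is reliable on the separated instances, with the same stopping time as on $\mathcal I'$. Apply the bound of Theorem 6 that corresponds to the sign of $\Gamma$, and take the supremum over $\varepsilon$. ∎
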